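# Common Extreme Value Indices and Heterogeneous Extreme Treatment Effects in Nonlinear O-Minimal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the extreme value index (EVI) can vary continuously with the confounders in nonlinear models definable in an o-minimal structure. We treat structural equations whose multivariate noise has a density of a general power-exponential form, and quantile regressions with unrestricted coefficient curves. If the structure does not contain the exponential function, the conditional EVI, assumed to exist, takes only finitely many values. This case covers ReLU networks, rational functions, real powers and analytic functions on compact cubes. If the structure contains the exponential, every positive definable function occurs as a conditional EVI. For structural equations in the first case, we prove a Harnack inequality that compares conditional tails at all thresholds, locally on each of finitely many strata. It follows from a logarithmic parametrization theorem for definable functions. As an application, we estimate conditional extreme quantile treatment effects without knowledge of the equations. Under unconfoundedness, local overlap, a smoothness condition on the noise and a second-order heavy-tail condition, the estimator is asymptotically normal at almost every confounder value. At levels polynomially close to one, its rate exponent can be made arbitrarily close to the covariate-free exponent in every fixed dimension.

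*Keywords:* Conditional extreme quantile treatment effect; Extrapolation; Harnack inequality; Logarithmic parametrization; Tail pooling

## 1 Introduction

Treatments are often judged by their effect on rare and very large outcomes, and this effect may differ between individuals. Estimating it requires extrapolation beyond the data, which is governed by the extreme value index (EVI). Tail observations are scarce, so it matters whether individuals with different characteristics share an EVI. If they do, their observations can be pooled.

The literature takes two positions on this question. Tail index regression (Wang and Tsai, 2009) and kernel methods (Daouia et al., 2013) let the EVI vary continuously. Models of heteroscedastic extremes (Einmahl et al., 2016) and extremal quantile regression (Chernozhukov, 2005) keep it fixed. For linear conditional quantiles, constancy is essentially forced by the model; see Wang and Li (2013).

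In causal inference, Zhang (2018) and Deuber et al. (2024) studied marginal extreme quantile effects. X. Wang et al. (2026) considered the conditional extreme quantile treatment effect (CEQTE) under a linear quantile model. They used the equality of conditional and marginal EVIs to pool tail information. The first open question in their discussion is what remains of this property, and of the gain from pooling, in nonlinear or semiparametric models. Y. Wang et al. (2026) dispense with linearity, but assume both tail equivalence and smooth dependence of the tail scale on the conditioning variables.

In this paper, we answer that question for models definable in an o-minimal structure, a standard framework for functions given by finite, non-oscillating formulas. The answer is a dichotomy. Without the exponential function, the conditional EVI is piecewise constant with finitely many pieces. With it, every positive definable EVI function occurs. This holds for quantile models with arbitrary coefficient curves, and for structural equations whose noise density satisfies Assumption 2 below.

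For structural equations without the exponential, we prove more. On compact subsets of each of finitely many strata,

$$
P(Y>t\mid X=x')\le e^{C\|x-x'\|}\,P\big(Y>e^{-C\|x-x'\|}t\mid X=x\big)\qquad\text{for all }t>0 .
$$

This Harnack inequality requires neither a domain-of-attraction condition nor continuity of the equation. Together with a higher-order version, it justifies local pooling and yields CEQTE inference that does not use the form of the equation.

Some special cases follow from known results in tame geometry. If the quantile function is itself definable, finiteness of its growth exponents is due to Miller (1994b). For subanalytic integrands and their powers, exponents can be obtained from explicit power-logarithmic expansions (Comte et al., 2000; Cluckers et al., 2023). In particular, Cluckers and Miller (2013) showed that the range of finite moments takes finitely many values in constructible families. These results do not cover our models. Our coefficient curves and noise densities need not be definable, and integration can leave the known classes once irrational powers are composed with other functions. We therefore construct a change of variables that compares two conditional probabilities without evaluating either.

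Section 2 presents the models, the dichotomy and the estimator. Section 3 gives the Harnack inequality, the parametrization theorem and the limit theory. Section 4 shows why the restrictions are needed, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2 Model and Estimation

Let $X\in\mathcal X\subset\mathbb R^d$ be the confounders, $T\in\{0,1\}$ the treatment, and $Y(0),Y(1)$ the potential outcomes. We observe $n$ independent copies $(Y_s,X_s,T_s)$ of $(Y,X,T)$.

**Assumption 1 (Potential outcomes).** $Y=Y(T)$, and $\{Y(0),Y(1)\}$ is independent of $T$ given $X$.

Write $S_j(t\mid x)$ and $Q_j(\tau\mid x)$ for the survival and quantile functions of $Y(j)$ given $X=x$, and put $U_j(v\mid x)=Q_j(1-1/v\mid x)$. When this distribution lies in a max-domain of attraction, we say that its EVI $\gamma_j(x)\in\mathbb R$ exists. It is heavy-tailed if $\gamma_j(x)>0$, that is, if $S_j(\cdot\mid x)$ is regularly varying with index $-1/\gamma_j(x)$. The target is the CEQTE

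$$
\Delta(p_n\mid x_0)=Q_1(p_n\mid x_0)-Q_0(p_n\mid x_0),\qquad n(1-p_n)=O(1).
$$

### 2.1 Two classes of nonlinear models

An *o-minimal structure* $\mathfrak S$ is a collection of subsets of the spaces $\mathbb R^N$, called *definable*, with three properties. It contains all sets described by polynomial inequalities. It is closed under finite unions, complements, products and coordinate projections. Its subsets of $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is.

The structure is *polynomially bounded* if every definable function on $\mathbb R$ grows at most polynomially at $+\infty$. Miller (1994a) proved that this holds if and only if $\exp:\mathbb R\to\mathbb R$ is not definable.

One polynomially bounded structure contains all real powers and all analytic functions restricted to compact cubes (Miller, 1994b). Its functions are closed under arithmetic, composition, maxima, thresholding, optimization and taking unique solutions of equations. It thus contains ReLU networks, Cobb–Douglas and CES production functions with fixed exponents, and log-linear scales $\exp(x^\top\theta)$ for bounded $x$.

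Fix $\mathfrak S$, and let $\mathcal X$ be definable. The ingredients of the following models may differ between the treatment groups.

**Assumption 2 (Structural model).** There are a definable set $\Omega\subset\mathcal X\times\mathbb R^m$, definable functions $g,q:\Omega\to\mathbb R$ and $f_1,\dots,f_K:\Omega\to(0,\infty)$, and a Lipschitz function $\varphi:\mathbb R^K\to\mathbb R$ with the following property. For every $x\in\mathcal X$, the law of $Y(j)$ given $X=x$ is that of $g(x,\varepsilon)$, where $\varepsilon$ has a density on $\Omega_x=\{z:(x,z)\in\Omega\}$ proportional to

$$
\exp\big[\varphi\{\log f_1(x,z),\dots,\log f_K(x,z)\}-q(x,z)\big]. \tag{1}
$$

**Remark 1.** The function $\varphi$ need not be definable. Form (1) includes multivariate normal and Student laws, and independent gamma, beta, Pareto and Burr components. Their locations, scales and correlations may be definable functions of $x$, while their shape exponents are fixed. It also includes independent components with any positive $C^1$ density $f$ on $(0,\infty)$ for which $zf'(z)/f(z)$ is bounded.

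The second model replaces $x^\top\beta(\tau)$ by a nonlinear expression.

**Assumption 3 (Quantile model).** There are a definable function $G$, a level $\tau_c<1$ and an arbitrary curve $\beta:[\tau_c,1)\to\mathbb R^\ell$ such that $Q_j(\tau\mid x)=G\{x,\beta(\tau)\}$ for all $x\in\mathcal X$ and $\tau\in[\tau_c,1)$.

### 2.2 The common-EVI dichotomy

A *stratification* is a finite partition of $\mathcal X$ into connected definable sets, called strata, each of which is open or has empty interior. The strata of the second kind are Lebesgue-null.

**Theorem 1.** Let $\mathfrak S$ be an o-minimal structure, and fix $j$.

(i) Suppose that $\exp$ is not definable and Assumption 2 holds. Then there is a stratification such that $\gamma_j(x)=\gamma_j(x')$ whenever $x,x'$ lie in the same stratum and both indices exist. Moreover, suppose the conditional laws are heavy-tailed on a compact subset $\mathcal K$ of a stratum. Then, for every probability measure $\mu$ on $\mathcal K$, the mixture $\int S_j(\cdot\mid x)\,\mu(dx)$ is heavy-tailed with the same EVI.

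(ii) Suppose that $\exp$ is not definable, Assumption 3 holds, and $\gamma_j(x)$ exists for every $x\in\mathcal X$. Then $\gamma_j$ takes finitely many values, each on a definable set.

(iii) Suppose that $\exp$ is definable. Then every definable function $\mathcal X\to(0,\infty)$ is the conditional EVI of a model satisfying both Assumptions 2 and 3.

**Remark 2.** The constancy statements cover all three max-domains of attraction. They show that a tail index regression $\gamma(x)=\exp(x^\top\theta)$ with $\theta\ne0$ cannot hold on an open set in any of the models in (i) or (ii). The vector $x$ may also include a dose, or the weights of a network. In the setting of (i), a dose therefore changes the EVI only in finitely many steps, and a fixed architecture with fixed noise can produce only finitely many EVIs.

### 2.3 CEQTE estimation under the heavy-tail assumption

In Theorem 1(i), $\mu$ may be the law of $X$ given $X\in\mathcal K$ and $T=j$. Observed outcomes near $x_0$ can thus be pooled without propensity weights. The strata are unknown, so we let the pooling window shrink slowly.

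Fix an integer $r\ge1$ and constants $\kappa,\eta>0$, and set

$$
k_n=\lfloor n^\kappa\rfloor,\qquad h_n=n^{-\eta},\qquad H_n=1/\log n .
$$

First, take the $n_j$ units with $T_s=j$ and $h_n<\|X_s-x_0\|\le H_n$. Order their outcomes as $Y_{(1)}\ge Y_{(2)}\ge\cdots$, and compute the threshold and the Hill (1975) estimator

$$
\hat t_j=Y_{(k_n+1)},\qquad \hat\gamma_j=\frac1{k_n}\sum_{i=1}^{k_n}\log\frac{Y_{(i)}}{\hat t_j}.
$$

Second, take the units with $T_s=j$ and $\|X_s-x_0\|\le h_n$. Regress $\mathbb I(Y_s>\hat t_j)$ by least squares on the polynomials in $X_s$ of degree at most $r-1$. The fitted value at $x_0$ has the form

$$
\hat S_j=\sum_s W_{s,j}\,\mathbb I(Y_s>\hat t_j),
$$

with weights that depend only on the confounders and treatments.

Finally, extrapolate as in Weissman (1978):

$$
\hat Q_j=\hat t_j\Big(\frac{\hat S_j}{1-p_n}\Big)^{\hat\gamma_j},\qquad \hat\Delta=\hat Q_1-\hat Q_0 .
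$$

The variance of $\log\hat Q_j$ is estimated by

$$
\hat\sigma_j^2=\hat\gamma_j^2\Big\{\frac1{k_n}\log^2\frac{\hat S_j}{1-p_n}+\frac{1}{\hat S_j}\sum_sW_{s,j}^2\Big\}.
$$

Under the conditions of Theorem 4, these quantities are well defined with probability tending to one.

## 3 Large Sample Properties

### 3.1 A Harnack inequality for conditional tails

Both Theorem 1(i) and the analysis of the estimator rest on the next result. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define the smoothed tail $M_j(t\mid x)=E[\chi\{Y(j)/t\}\mid X=x]$.

**Theorem 2.** Suppose that Assumption 2 holds in a polynomially bounded structure, and let $r\ge1$. There is a stratification, not depending on $\varphi$, such that every compact subset $\mathcal K$ of a stratum admits a constant $C$ with the following properties.

(i) For all $x,x'\in\mathcal K$ and $t>0$,

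$$
S_j(\Lambda t\mid x')\le\Lambda\,S_j(t\mid x),\qquad \Lambda=e^{C\|x-x'\|}. \tag{2}
$$

(ii) If the stratum is open and $\varphi$ has bounded continuous derivatives of orders $1,\dots,r$, then

$$
|\partial_x^\nu M_j(t\mid x)|\le C\,S_j(t\mid x),\qquad |\nu|\le r,\quad x\in\mathcal K,\quad t>0. \tag{3}
$$

The constant does not depend on $t$. This cannot in general be proved by holding the noise fixed as $x$ changes. For example, $g(x,z)=1/|z_1-xz_2|$ is large on a thin set that moves with $x$. We need coordinates that follow all such sets at once while controlling the distortion of volume.

Let $I=I_1\times\dots\times I_N$, where each $I_i$ is $(0,1)$ or $(0,\infty)$, and write $D_i=u_i\,\partial/\partial u_i$. A positive $C^r$ function $f$ on $I$ is *moderate* if $D^\nu\log f$ is bounded for $1\le|\nu|\le r$. A *chart* is a definable $C^r$ map $\Phi:I\to\mathbb R^N$ of the form

$$
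\Phi_i(u)=\theta_i(u_1,\dots,u_{i-1})\pm b_i(u_1,\dots,u_{i-1})\,u_i, \tag{4}
$$

where each $b_i$ is moderate and $b_i\equiv1$ if $I_i=(0,\infty)$. A chart is a diffeomorphism onto an open set.

**Theorem 3 (Logarithmic parametrization).** Let $\Omega\subset\mathbb R^N$ and $f_1,\dots,f_K:\Omega\to(0,\infty)$ be definable in a polynomially bounded structure, and let $r\ge1$. There are finitely many charts $\Phi$ such that every $f_k\circ\Phi$ is moderate, and whose images are disjoint subsets of $\Omega$ covering it up to a set with empty interior.

**Remark 3.** Theorem 3 is a multiplicative counterpart of the Yomdin–Gromov lemma, whose o-minimal form is due to Pila and Wilkie (2006). That lemma bounds ordinary derivatives of bounded functions, whereas tail probabilities require relative bounds for unbounded ones. In the subanalytic setting, related control is provided by the complex cells of Binyamini and Novikov (2019). Our proof adapts an idea of Nguyen and Valette (2016), who control gradients along a fibre through finitely many definable sections. We apply it to all derivatives up to order $r$ simultaneously, using the barycentric spanners of Awerbuch and Kleinberg (2008).

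### 3.2 Asymptotic normality of the estimator

**Assumption 4.** The following hold on a neighbourhood of $x_0$, for $j=0,1$.

(i) $X$ has a density $f_X$, and $f_X(x)P(T=j\mid X=x)$ is bounded away from zero and infinity.

(ii) For some $\rho>0$ and positive functions $c_j$ and $\gamma_j$, uniformly in $x$,

$$
U_j(v\mid x)=c_j(x)\,v^{\gamma_j(x)}\{1+O(v^{-\rho})\},\qquad v\to\infty .
$$

No constancy, smoothness or continuity of $c_j$ or $\gamma_j$ is assumed. Theorem 2 supplies what is needed.

**Theorem 4.** Suppose that Assumption 1 holds, and that Assumption 2 holds for $j=0,1$ in a polynomially bounded structure, with each $\varphi$ having bounded continuous derivatives of orders $1,\dots,r$. Let $x_0$ lie in an open stratum of Theorem 2 for both groups, which excludes only a Lebesgue-null subset of $\mathcal X$. Suppose that Assumption 4 holds, that

$$
d\eta<\kappa<\min\Big\{2r\eta,\ \frac{2\rho}{1+2\rho}\Big\}, \tag{5}
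$$

and that $n(1-p_n)=O(1)$ and $\log(1-p_n)=o(\sqrt{k_n})$. Then

$$
\frac{\hat\Delta-\Delta(p_n\mid x_0)}{(\hat Q_1^2\hat\sigma_1^2+\hat Q_0^2\hat\sigma_0^2)^{1/2}}\xrightarrow{D}\mathcal N(0,1),
$$

and

$$
\frac{\hat\Delta-\Delta(p_n\mid x_0)}{\max_jQ_j(p_n\mid x_0)}=O_p\Big(\frac{\log[k_n/\{n(1-p_n)\}]+n^{d\eta/2}}{\sqrt{k_n}}\Big). \tag{6}
$$

**Remark 4.** The first term in (6) is the usual one-sample extrapolation error, which is also the rate obtained by X. Wang et al. (2026) under linearity. The second is the cost of the unknown equation, and it does not depend on $p_n$.

Suppose that $\varphi$ has bounded derivatives of every positive order, as for the named families in Remark 1. Then (5) permits arbitrarily small $\eta$ by taking $r$ large. For $\log(1-p_n)=O(\log n)$, every rate $n^{-a}$ with $a<\rho/(1+2\rho)$ is therefore attainable, whatever the fixed dimension $d$. The limiting exponent is the optimal one for estimating the EVI without covariates (Hall and Welsh, 1984).

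## 4 Examples

Three models explain the restrictions in Theorem 1. In the first two, $P(\varepsilon>t)=t^{-2}$ for $t\ge1$, and $\varepsilon$ is independent of $X$.

**Model 1: several strata are needed.** Let $Y=\varepsilon+\max(X,0)\,\varepsilon^2$ with $X\in[-1,1]$. The EVI is $1/2$ for $x\le0$ and $1$ for $x>0$. On $[0,1]$ the conditional quantiles are linear, so even a linear model can have an exceptional index on the boundary.

**Model 2: global pooling can reverse the sign of the effect.** Let $X$ be uniform on $[0,1]$, let treatment be randomized, and set

$$
Y(0)=\varepsilon^{3/2},\qquad Y(1)=\varepsilon+\varepsilon^3\max(0,\,1-|X\varepsilon-1|).
$$

The second term of $Y(1)$ vanishes if $X=0$ or $\varepsilon\ge2/X$. Hence $\gamma_1(x)=1/2$ and $\gamma_0(x)=3/4$ for every $x$, and every CEQTE tends to $-\infty$ as the level tends to one. However, with $a=(2t)^{1/3}\ge3/2$,

$$
P\{Y(1)>t\}\ge P(\varepsilon>a,\ \tfrac12\le X\varepsilon\le\tfrac32)=E(\varepsilon^{-1};\varepsilon>a)=\frac1{3t}.
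$$

The marginal quantile treatment effect therefore tends to $+\infty$. Thus the restriction to compact subsets of a stratum cannot be dropped, even for a continuous equation with a constant conditional EVI.

**Model 3: a condition on the noise is needed.** Let $A$ be uniform on $(0,1)$ and $P(R>t\mid A)=t^{-1/A}$ for $t\ge1$. Let $X\in(0,1)$ be independent of $(A,R)$, and put $Y=R\,\mathbb I(A\le X)$. Then $S(t\mid x)=\int_0^xt^{-1/a}\,da$. This integral concentrates at $a=x$ as $t\to\infty$, so $\gamma(x)=x$. The equation is semialgebraic, but the noise density has a variable exponent and is not of the form (1).

## 5 Discussion

For the definable models studied here, the absence of the exponential function is what forces the EVI to be piecewise constant. In structural models it also makes heavy conditional tails locally comparable. Pooling therefore remains valid beyond linearity, provided it is done within strata.

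Several questions remain. Theorem 4 is pointwise in the model and in $x_0$. Its constants may be large near stratum boundaries, or when $d$ and $r$ are large, and we have not studied finite-sample behaviour. Estimating the strata would permit larger pooling windows. Finally, the tuning condition (5) requires a lower bound on $\rho$, and an adaptive choice would be useful.

## Supplementary Materials

### S1 Results used from o-minimal geometry

**(F1) Basic facts** (van den Dries, 1998, Chapters 3, 4, 6 and 7). Sets described by first-order formulas in definable data are definable, and so are derivatives of definable functions. A definable family of nonempty sets has a definable selection.

Given finitely many definable sets and functions and an integer $r$, the space $\mathbb R^N$ has a finite cylindrical partition into $C^r$ cells, compatible with the sets, on which the functions are $C^r$. An open cell is a band between two $C^r$ functions, possibly $\pm\infty$, over an open cell of $\mathbb R^{N-1}$. Every other cell is mapped homeomorphically by a coordinate projection onto an open cell of a lower-dimensional space.

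A definable set is Lebesgue-null if and only if it has empty interior. The fibres of such a set are null outside a definable null set of base points.

**(F2) Preparation** (van den Dries and Speissegger, 2002, Theorem 2.1). Let $f:\mathbb R^{N-1}\times\mathbb R\to\mathbb R$ be definable in a polynomially bounded structure. Then $\mathbb R^N$ is a finite union of definable pieces, on each of which

$$
f(w,y)=a(w)\,|y-\theta(w)|^\lambda\,V(w,y),\qquad y\ne\theta(w),\qquad |V-1|<\tfrac12,
$$

for some $\lambda\in\mathbb R$ and definable $a,\theta,V$.

**(F3) Definability of limits** (Marker and Steinhorn, 1994). In an o-minimal structure, every type over $\mathbb R$ is definable. In particular, let $A\subset\mathbb R^d\times\mathbb R^\ell$ be definable, $(\beta_n)$ any sequence in $\mathbb R^\ell$, and $\mathcal U$ an ultrafilter on $\mathbb N$. Then $\{x:\{n:(x,\beta_n)\in A\}\in\mathcal U\}$ is definable.

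### S2 Proof of Theorem 3

We use induction on $N$, the case $N=0$ being trivial. Write points as $(w,y)\in\mathbb R^{N-1}\times\mathbb R$, and extend each $f_k$ by $1$ outside $\Omega$.

**Step 1: the last variable.** Apply (F2) to each $f_k$. Take a $C^{r+1}$ cell decomposition compatible with $\Omega$, with all the pieces and with $\{y=0\}$. Refine it so that, on each open cell, the functions $f_k$ and $V$ are $C^{r+1}$ and each $\partial_y^iV$, $1\le i\le r+1$, has constant sign, possibly zero.

Discard the cells that are not open. A remaining cell in $\Omega$ is a band

$$
\{(w,y):w\in A,\ \xi_-(w)<y<\xi_+(w)\}
$$

with at least one finite end. Let $\delta$ be the distance from $y$ to the nearer end. Since $\theta(w)$ lies outside the open interval, $|y-\theta(w)|\ge\delta$.

For $1\le i\le r$, the function $\partial_y^iV$ is monotone in $y$ and has constant sign. Hence, for one of the points $y'=y\pm\delta/2$,

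$$
\tfrac{\delta}{2}\,|\partial_y^iV(w,y)|\le|\partial_y^{i-1}V(w,y')-\partial_y^{i-1}V(w,y)| .
$$

The point $y'$ is at distance at least $\delta/2$ from the ends, so induction on $i$ gives $|\partial_y^iV|\le C\delta^{-i}$. As $V>1/2$, it follows that $|\partial_y^i\log f_k|\le C\delta^{-i}$ for $1\le i\le r$.

If both ends are finite, cut the band at its midpoint. Parametrize the halves by $y=\xi_-+bu$ and $y=\xi_+-bu$, with $b=(\xi_+-\xi_-)/2$ and $u\in I_N=(0,1)$. If only one end is finite, use the corresponding formula with $b=1$ and $I_N=(0,\infty)$. In all cases $y=\xi(w)\pm b(w)u$ and $\delta=bu$.

Fix one such piece and one $k$. With $D=u\,\partial_u$, put

$$
F(w,u)=f_k\{w,\xi(w)\pm b(w)u\},\qquad L_i=D^i\log F\quad(0\le i\le r).
$$

For $i\ge1$, the operator $D^i$ is a linear combination of $u\partial_u,\dots,u^i\partial_u^i$. Therefore

$$
|L_i|\le C_0\quad\text{on }A\times I_N,\qquad 1\le i\le r. \tag{S1}
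$$

This proves the theorem for $N=1$. Assume from now on that $N\ge2$.

**Step 2: the remaining derivatives are bounded on almost every fibre.** Let $J(w,u)\in\mathbb R^M$ list all $\partial_w^\nu L_i$ with $|\nu|\ge1$ and $|\nu|+i\le r$. These are rational expressions in $u$, $F$ and the derivatives of $F$, so $J$ is definable. We claim that

$$
\sup_{u\in I_N}\|J(w,u)\|<\infty \tag{S2}
$$

for all $w$ outside a definable set with empty interior.

We first record a consequence of (F2). If $\psi$ is definable on $B\times(0,u_0)$, with $B$ a ball, then after replacing $B$ by a smaller ball inside it and decreasing $u_0$,

$$
\psi\equiv0\quad\text{or}\quad|\psi|\asymp u^\lambda\ \text{ for some }\lambda. \tag{S3}
$$

Indeed, by cell decomposition we may assume that $B\times(0,u_0)$ lies in one piece for $\psi$. We may also assume that each of $|a|$ and $|\theta|$ is either identically zero or bounded away from zero and infinity. For small $u_0$, the factor $|u-\theta|$ then equals $u$ or is of order one.

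Start with any ball in $A$. By (S3) applied to $F$, the function $L_0-\lambda\log u$ is bounded on a smaller set $B\times(0,u_0)$. So are $L_1,\dots,L_r$, by (S1).

Now suppose that a $C^1$ function is bounded on such a set and has a definable partial derivative $\psi$ in some coordinate of $w$. Apply (S3) to $\psi$. A negative exponent would contradict the mean value theorem on a fixed segment of $B$ as $u\to0$. Thus $\psi$ is bounded on a smaller set of the same form. Finitely many repetitions show that $J$ is bounded on some $B\times(0,u_0)$.

If $I_N=(0,\infty)$, repeat the argument with $1/u$ to treat large $u$. The map $J(w,\cdot)$ is continuous on $I_N$, and also at $u=1$ when $I_N=(0,1)$, because the midpoint is interior to the band. So every ball in $A$ contains a point satisfying (S2). The set where (S2) fails is definable, which proves the claim. Remove this set from $A$.

**Step 3: finitely many sections control each fibre.** Fix $w\in A$. Among the bases of the linear span of $J(w,I_N)$ drawn from $J(w,I_N)$, choose one whose parallelepiped has at least half the supremal volume. This supremum is finite by (S2). By Cramer's rule, every $J(w,u)$ has coefficients of absolute value at most $2$ in this basis.

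Adding arbitrary points if necessary, we obtain $s_1,\dots,s_M\in I_N$ such that

$$
J(w,u)\in\Big\{\sum_{l=1}^Mc_lJ(w,s_l):|c_l|\le2\Big\}\qquad\text{for all }u\in I_N. \tag{S4}
$$

Condition (S4) is first-order, so the $s_l=s_l(w)$ can be chosen definably.

**Step 4: induction.** Carry out Steps 2 and 3 for every $k$. Apply the induction hypothesis to $A$ and to all the positive definable functions

$$
b(w),\qquad s_l(w),\qquad F\{w,s_l(w)\},\qquad C_0+1+L_i\{w,s_l(w)\}\quad(1\le i\le r). \tag{S5}
$$

For each resulting chart $\Psi$, define

$$
\Phi(v,u)=\big(\Psi(v),\ \xi\{\Psi(v)\}\pm b\{\Psi(v)\}u\big).
$$

These maps are charts. Their images are disjoint and cover the piece up to a null set. It remains to bound

$$
R_{\nu,i}(v,u)=D_v^\nu\big[L_i\{\Psi(v),u\}\big],\qquad1\le|\nu|+i\le r .
$$

We use induction on $|\nu|$. The case $\nu=0$ is (S1). Let $|\nu|\ge1$, and write $\tilde s_l=s_l\circ\Psi$. The chain rule gives

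$$
D_v^\nu\big[L_i\{\Psi(v),\tilde s_l(v)\}\big]=R_{\nu,i}\{v,\tilde s_l(v)\}+\mathcal E. \tag{S6}
$$

Here $\mathcal E$ is a finite sum of products. Each consists of positive-order derivatives $D_v^{\nu''}\log\tilde s_l$ and one factor $R_{\nu',i'}\{v,\tilde s_l(v)\}$ with

$$
|\nu'|<|\nu|,\qquad i'>i,\qquad|\nu'|+i'\le|\nu|+i .
$$

Thus $\mathcal E$ is bounded, by the inner induction and the moderation of $\tilde s_l$.

The left side of (S6) is also bounded. For $i=0$, this is the moderation of the third function in (S5) after composition with $\Psi$. For $i\ge1$, use the fourth function and the fact that a bounded moderate function has bounded $D$-derivatives up to order $r$. Consequently $R_{\nu,i}\{v,\tilde s_l(v)\}$ is bounded for every $l$.

Finally, the chain rule expresses $R_{\nu,i}(v,u)$ as a linear functional of $J\{\Psi(v),u\}$ whose coefficients depend on $v$ but not on $u$. Hence (S4) gives

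$$
|R_{\nu,i}(v,u)|\le2\sum_{l=1}^M|R_{\nu,i}\{v,\tilde s_l(v)\}|,
$$

and the right side is bounded. ∎

### S3 Proof of Theorem 2

We drop $j$ and use induction on $d$, the case $d=0$ being trivial. Since $e^{-q}=\int_q^\infty e^{-y}dy$, we may add a noise coordinate $y$ and work on

$$
\Omega^+=\{(x,y,z):(x,z)\in\Omega,\ y>q(x,z)\}
$$

with weight $\exp\{\varphi(\log f_1,\dots,\log f_K)-y\}$.

Apply Theorem 3, with coordinates in the order $(x,y,z)$, separately to the parts of $\Omega^+$ where $g>0$ and where $g\le0$. Use the functions $f_1,\dots,f_K$ on both parts, and also $g$ on the first. Call the charts of the first part positive.

By (4), each chart has the form $\Phi(v,u)=(\Psi(v),\Theta(v,u))$, where $v\in\mathbb R^d$ and $\Psi$ is a $C^r$ diffeomorphism onto an open set. The domain of $u$ does not depend on $v$. Take a cell decomposition of $\mathbb R^d$ compatible with $\mathcal X$, with the images of all the maps $\Psi$, and with the null set of $x$ over which the uncovered part of $\Omega^+$ has a non-null fibre.

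Let $A\subset\mathcal X$ be an open cell. For each chart lying over $A$, put $v=\Psi^{-1}(x)$ and define

$$
\tilde g(x,u)=g\circ\Phi,\qquad
\log\omega(x,u)=\varphi(\log f_1\circ\Phi,\dots,\log f_K\circ\Phi)-\Phi_{d+1}+\sum_{i>d}\log b_i .
$$

The last sum is the logarithm of the absolute Jacobian in $u$. For $x\in A$ and $t>0$, a change of variables gives

$$
S(t\mid x)=\frac1{Z(x)}\sum_{\text{positive}}\int\mathbb I\{\tilde g(x,u)>t\}\,\omega(x,u)\,du,\qquad
Z(x)=\sum_{\text{all}}\int\omega(x,u)\,du, \tag{S7}
$$

where $0<Z(x)<\infty$.

Let $\mathcal K\subset A$ be compact. The logarithm of a moderate function is Lipschitz in $\log v$, uniformly in $u$, and $\log v$ is a $C^r$ function of $x$. Moreover, $\Phi_{d+1}=\theta_{d+1}(v)\pm b_{d+1}(v)u_1$, where either $u_1<1$ or $b_{d+1}\equiv1$. So $\Phi_{d+1}$ is also Lipschitz in $x\in\mathcal K$, uniformly in $u$.

It follows that $\log\omega$, and $\log\tilde g$ on positive charts, are Lipschitz on $\mathcal K$ with a constant $C_1$ independent of $u$. Put $\lambda=e^{C_1\|x-x'\|}$. Comparing the integrands in (S7) gives $S(\lambda t\mid x')\le\lambda^2S(t\mid x)$. This implies (2) with $C=2C_1$.

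Under the condition in (ii), the same reasoning bounds all $x$-derivatives of $\log\omega$ and $\log\tilde g$ of orders $1,\dots,r$. The bounds are uniform in $u$ and locally uniform in $x$. The function $s\mapsto\chi(e^s)$ has bounded derivatives, which vanish for $s\le0$. Hence, for $|\nu|\le r$,

$$
|\partial_x^\nu\omega|\le C\omega,\qquad|\partial_x^\nu\{\chi(\tilde g/t)\,\omega\}|\le C\,\mathbb I(\tilde g>t)\,\omega .
$$

Since $\omega(x',u)\le C\omega(x,u)$ for $x'$ near $x$, we may differentiate under the integral signs. The quotient rule then gives (3).

A cell in $\mathcal X$ that is not open projects homeomorphically onto an open cell in fewer coordinates. Transfer the model by this definable projection and apply the induction hypothesis. The projection does not increase distances, so (2) transfers back. The stratification was constructed without reference to $\varphi$. ∎

### S4 Proof of Theorem 1

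In (i) and (ii), the structure is polynomially bounded by Miller (1994a). We again drop $j$.

We use the following standard facts for a law with EVI $\gamma$ and right endpoint $y^*$ (de Haan and Ferreira, 2006, Sections 1.1–1.2). The function $U(2v)-U(v)$ is regularly varying with index $\gamma$. If $y^*=\infty$, so is $U(v)$. If $y^*<\infty$, so is $y^*-U(v)$, and there is no atom at $y^*$.

**Part (i).** If $U(\Lambda v\mid x)>0$, taking this value as $t$ in (2) gives

$$
U(v\mid x')\le\Lambda\,U(\Lambda v\mid x). \tag{S8}
$$

The same holds with $x$ and $x'$ exchanged. If both endpoints are infinite and both indices exist, take logarithms, divide by $\log v$ and let $v\to\infty$. This gives $\gamma(x)=\gamma(x')$ within a stratum.

The endpoint $y^*(x)$ is the supremum of those $t$ for which $\{z\in\Omega_x:g(x,z)>t\}$ has nonempty interior. It is therefore definable. On $\{x:y^*(x)<\infty\}$, apply Theorem 2 to the equation that equals $1/(y^*-g)$ where $g<y^*$ and zero elsewhere. Wherever $\gamma(x)$ exists, the new tail quantile function is $1/\{y^*(x)-U(v\mid x)\}$, which has index $-\gamma(x)$. Thus (S8) again gives constancy. A common refinement of the two stratifications and of the set $\{y^*<\infty\}$ proves the first claim.

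For the second claim, fix $x_0\in\mathcal K$. By (2), there is $\Lambda_0$ such that

$$
\Lambda_0^{-1}S(\Lambda_0t\mid x_0)\le S(t\mid x)\le\Lambda_0S(t/\Lambda_0\mid x_0),\qquad x\in\mathcal K .
$$

Regular variation at $x_0$ gives $S(t\mid x)\asymp S(t\mid x_0)$, uniformly in $x\in\mathcal K$ and $t\ge1$. Write $S_\mu$ for the mixture. For $\lambda>1$,

$$
\Big|\frac{S_\mu(\lambda t)}{S_\mu(t)}-\lambda^{-1/\gamma}\Big|\le C\int\Big|\frac{S(\lambda t\mid x)}{S(t\mid x)}-\lambda^{-1/\gamma}\Big|\,\mu(dx).
$$

The integrand is at most one and tends to zero pointwise, so the right side tends to zero.

**Part (ii).** Fix a nonprincipal ultrafilter $\mathcal U$, and let "most $n$" mean a set of indices in $\mathcal U$. Call two real sequences *comparable* if, for some constant $C$ and most $n$, each is at most $C$ times the other in absolute value.

We claim that, for any definable $\Gamma$ and any sequence $(\beta_n)$, the sequences $\{\Gamma(x,\beta_n)\}_n$, $x\in\mathbb R^d$, fall into finitely many comparability classes. We use induction on $d$, the case $d=0$ being trivial.

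Write $x=(w,y)$ and apply (F2) in $y$. For fixed $x$, one piece contains $(x,\beta_n)$ for most $n$. Thus $\Gamma(x,\beta_n)$ is comparable to

$$
a(w,\beta_n)\,|y-\theta(w,\beta_n)|^\lambda
$$

for one of finitely many triples $(a,\theta,\lambda)$. By induction, $a$ and $\theta$ each produce finitely many classes. It remains to treat $y-\theta(w,\beta_n)$.

Let $\theta_\infty(w)\in[-\infty,\infty]$ be the limit of $\theta(w,\beta_n)$ along $\mathcal U$. It is the supremum of those $c$ for which $\theta(w,\beta_n)>c$ for most $n$. By (F3), the function $\theta_0$ that equals $\theta_\infty$ where this is finite, and zero elsewhere, is definable. There are three cases.

- If $\theta_\infty(w)$ is infinite, $y-\theta(w,\beta_n)$ is comparable to $\theta(w,\beta_n)$.
- If $\theta_\infty(w)$ is finite and differs from $y$, the sequence is comparable to $1$.
- If $\theta_\infty(w)=y$, the sequence equals $\theta_0(w)-\theta(w,\beta_n)$, to which the induction hypothesis applies.

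This proves the claim. Now take

$$
\beta_n=\big(\beta\{1-1/(2n)\},\ \beta(1-1/n)\big),\qquad\Gamma(x,b,b')=G(x,b)-G(x,b'),
$$

for large $n$, with $\Gamma$ extended by zero outside its domain. For $x\in\mathcal X$ we have $\log\Gamma(x,\beta_n)/\log n\to\gamma(x)$. Comparable sequences have the same limit, so $\gamma$ takes finitely many values.

If $c$ is not one of these values, then $\gamma(x)>c$ exactly when $\Gamma(x,\beta_n)>n^c$ for most $n$. This set of $x$ is definable by (F3), applied to the sequence $(\beta_n,n^c)$. Hence the level sets of $\gamma$ are definable.

**Part (iii).** Given a positive definable $\gamma$, the function $g(x,z)=\exp\{\gamma(x)\log z\}$ is definable. Let $\varepsilon$ have density $z^{-2}$ on $(1,\infty)$, which is of the form (1). Then $Q(\tau\mid x)=g\{x,1/(1-\tau)\}=(1-\tau)^{-\gamma(x)}$. Both assumptions hold, and the EVI is $\gamma(x)$. ∎

### S5 Proof of Theorem 4

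Write $k,h,H$ for $k_n,h_n,H_n$. We drop $j$ where possible, and work on a closed ball around $x_0$ that lies in the stratum and on which Assumption 4 holds.

**Step 1: the tail scale is smooth.** By (S8) and Assumption 4(ii), $\gamma(x)$ is a constant $\gamma=1/\alpha$, and $c(x')\le\Lambda^{1+\gamma}c(x)$. Thus $a(x)=c(x)^\alpha$ is continuous and bounded away from zero and infinity. Inverting the quantile expansion gives, uniformly in $x$,

$$
S(t\mid x)=a(x)\,t^{-\alpha}\{1+O(t^{-\alpha\rho})\}. \tag{S9}
$$

Since $M(t\mid x)=\int_1^2\chi'(y)S(ty\mid x)\,dy$, the functions $t^\alpha M(t\mid\cdot)$ converge to a positive multiple of $a$. By (3) and (S9), their derivatives up to order $r$ are bounded uniformly for large $t$. Their Taylor polynomials of degree $r-1$ at $x_0$ therefore converge along a subsequence, with uniformly controlled remainders. Hence there is a polynomial $P$ of degree at most $r-1$ with

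$$
a(x)=P(x)+O(\|x-x_0\|^r). \tag{S10}
$$

**Step 2: the design.** Let $\mathcal G$ be generated by the treatments, the indicators of membership in the two windows, and the confounders of the units in the inner window.

By (5), $nh^d\to\infty$. Assumption 4(i) and Chebyshev's inequality show that the following hold with probability tending to one, with fixed constants. We have $n_j\asymp nH^d$, and the inner window contains of order $nh^d$ units from each group. The Gram matrix of the monomials in $(X_s-x_0)/h$ has all its eigenvalues of order $nh^d$.

On this event, the weights reproduce polynomials of degree at most $r-1$ and satisfy

$$
\max_s|W_s|\le\frac C{nh^d},\qquad\sum_s|W_s|\le C,\qquad\sum_sW_s^2\asymp\frac1{nh^d}. \tag{S11}
$$

We condition on $\mathcal G$ and argue along an arbitrary sequence of realizations in this event. The four samples defined by treatment and window are then independent. Condition (5) gives

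$$
h^r+(k/n_j)^\rho=o(k^{-1/2}). \tag{S12}
$$

**Step 3: the pooled sample.** By Assumption 1 and (S9), the pooled outcomes are independent with a common tail quantile function

$$
\bar U(v)=(\bar av)^\gamma\{1+O(v^{-\rho})\}.
$$

Here $\bar a\to a(x_0)$, and the remainder is uniform in $n$. Write $Y_{(i)}=\bar U(V_{(i)})$, with decreasing standard Pareto order statistics $V_{(i)}$. Then $V_{(k+1)}=(n_j/k)\{1+o_p(1)\}$, and $\sum_{i\le k}\log(V_{(i)}/V_{(k+1)})$ is distributed as a sum of $k$ independent standard exponentials. With (S12), this gives

$$
Z_{j1}=\sqrt k\,(\hat\gamma/\gamma-1)\xrightarrow{D}\mathcal N(0,1),\qquad S(\hat t\mid x_0)=\frac k{n_j}\{1+o_p(1)\}.
$$

**Step 4: the inner sample.** Condition also on the pooled outcomes, so that $\hat t$ is fixed. Then $\hat S$ is a weighted sum of independent indicators. By (S9)–(S12), its mean is $S(\hat t\mid x_0)\{1+o_p(k^{-1/2})\}$. Its variance is $S(\hat t\mid x_0)^2\zeta_j^2\{1+o_p(1)\}$, where

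$$
\zeta_j^2=\frac{n_j}k\sum_sW_s^2\asymp\frac{H^d}{kh^d}.
$$

We have $\zeta_j\to0$ and $k^{-1/2}=O(\zeta_j)$. The largest weight divided by the standard deviation is $O_p(\zeta_j)$, so Lindeberg's condition holds. Hence the conditional law of

$$
Z_{j2}=\zeta_j^{-1}\{\hat S/S(\hat t\mid x_0)-1\}
$$

converges in probability to $\mathcal N(0,1)$. Together with Step 3 and the independence of the samples, this shows that $(Z_{01},Z_{02},Z_{11},Z_{12})$ converges to a standard normal vector.

**Step 5: extrapolation.** Define the $\mathcal G$-measurable quantities

$$
\ell_j=\log\frac k{n_j(1-p_n)},\qquad\sigma_j^2=\gamma_j^2\Big(\frac{\ell_j^2}k+\zeta_j^2\Big).
$$

The conditions on $p_n$ give $\ell_j\sim\log[k/\{n(1-p_n)\}]\to\infty$ and $\sigma_j\to0$. Steps 3 and 4 give $\hat\sigma_j/\sigma_j\to1$ in probability. By Assumption 4(ii), (S9) and (S12),

$$
\begin{aligned}
\log\frac{\hat Q_j}{Q_j(p_n\mid x_0)}
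&=(\hat\gamma_j-\gamma_j)\log\frac{\hat S_j}{1-p_n}+\gamma_j\log\frac{\hat S_j}{S_j(\hat t_j\mid x_0)}+o_p(k^{-1/2})\\
&=\gamma_j\Big(\frac{\ell_j}{\sqrt k}Z_{j1}+\zeta_jZ_{j2}\Big)+o_p(\sigma_j).
\end{aligned}
$$

Since $\sigma_j\to0$, the same expansion holds for $\hat Q_j/Q_j(p_n\mid x_0)-1$.

Therefore $\hat\Delta-\Delta(p_n\mid x_0)$, divided by $\{\sum_jQ_j(p_n\mid x_0)^2\sigma_j^2\}^{1/2}$, equals a linear combination of the four $Z$'s plus $o_p(1)$. The coefficient vector is $\mathcal G$-measurable and has unit length. Passing to subsequences along which it converges shows that the limit is $\mathcal N(0,1)$.

This holds along every admissible sequence of realizations of $\mathcal G$, and hence unconditionally. Slutsky's lemma gives the studentized limit. Finally, $\zeta_j=O(n^{d\eta/2}/\sqrt k)$ gives (6). ∎
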